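# Lower bounds on direction and speed selectivity curves for time-causal Gaussian derivative receptive fields probed with moving edges, bars and general patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindeberg (2025) derived closed-form direction and speed selectivity curves for velocity-adapted affine Gaussian derivatives, using moving sine waves and a non-causal Gaussian temporal kernel. Biological neurons are time-causal, and the recordings modelled in that work were made with moving bars.

This paper determines how much sharper the selectivity can become when both idealizations are removed. We allow every spatial derivative order, use no temporal differentiation, and measure peak responses. The temporal kernel may be any cascade of first-order integrators with the same variance as the Gaussian, including the time-causal limit kernel.

For step edges, Gaussian-blurred edges, thin bars and bars with a Gaussian profile, we prove that no improvement is possible. At every direction and speed, the response with the Gaussian kernel is the exact infimum over all cascades. The proof rests on a sharp inequality for all derivatives of the density of a Gaussian-smoothed sum of exponential variables. For rectangular bars of optimized width, we prove the same bound for odd orders, and the bound up to a factor 2 for even orders. For rectangular bars of fixed width, we give a second-order counterexample.

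For any bounded one-dimensional pattern of optimized size, the improvement is at most a factor 6. For patterns of fixed size, the largest improvement with $K$ integrators has the exact order $K^{1/8}$.

**Keywords** Receptive field · Direction selectivity · Speed selectivity · Time-causal · Moving bar · Gaussian derivative · Pólya frequency function

## 1 Introduction

A motion-sensitive neuron is commonly characterized by how its response falls off as a stimulus departs from the preferred direction and speed. Lindeberg (2025) computed this fall-off for idealized simple cells of spatial derivative order $m$. With the spatial and temporal scales coupled to the preferred speed, the normalized result is

$$A_0=\left(\frac{|\cos\theta|}{\sqrt{\kappa^2\sin^2\theta+2\cos^2\theta-2r\cos\theta+r^2}}\right)^{m}. \tag{1}$$

Here $\theta$ is the inclination angle of the stimulus, $r$ is its speed relative to the preferred speed, and $\kappa$ is the elongation of the receptive field. Lower values away from the preferred velocity mean sharper selectivity.

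The derivation uses sine waves, with the frequency optimized at each velocity. The analysis for moving bars is posed in that paper as future work. The derivation also uses a Gaussian kernel over time, although the underlying theory prescribes cascades of first-order integrators when the future cannot be accessed.

We therefore ask how far below the Gaussian curves a time-causal cell can get. For sine waves the answer is immediate, since a cascade attenuates each frequency less than the Gaussian of equal variance does. The peak response to a bar also depends on the phases of its frequency components. A causal kernel disperses these phases, which can lower the peak. We determine when this can outweigh the weaker attenuation, and by how much.

### 1.1 Contributions and novelty

The contributions, all for the model in Section 3, are:

- A proof that, with the Gaussian temporal kernel, (1) is exact for *every* bounded one-dimensional pattern of optimized size, together with closed forms for bars and edges of fixed size (Theorem 1).
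- *Optimal lower bounds* over all time-causal cascades for edges, thin bars and Gaussian bars, and for width-optimized rectangular bars when $m$ is odd (Theorem 2). They follow from a sharp inequality for derivatives of densities (Theorem 3), which is the main mathematical result.
- An *example* in which a cascade beats the Gaussian for a rectangular bar of fixed width (Proposition 4).
- A bound, uniform in the order and the cascade, for general size-optimized patterns (Theorem 5).
- The exact improvement factor for general patterns of fixed size, with matching estimates of its growth (Theorem 6). The resulting lower bound on responses also covers complex cells.

The table shows the largest factor by which a cascade can lower a selectivity curve relative to the Gaussian kernel.

| Stimulus | Largest factor |
|---|---|
| Sine waves, edges, thin bars, Gaussian bars | exactly 1 |
| Rectangular bars, optimized width | exactly 1 for odd $m$, at most 2 for even $m$ |
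| Rectangular bars, fixed width, $m=2$ | greater than 1 |
| Any pattern, optimized size | at most 6 |
| Any pattern, fixed size, $K$ integrators | between $c_0K^{1/8}$ and $1.88\,K^{1/8}$ |

Here $c_0>0$ is an absolute constant. The results are stated in Sections 4 and 5 and interpreted in Section 6. The proofs are in the appendices.

## 2 Relations to previous work

The receptive field model is that of Lindeberg (2016, 2021, 2025). Up to a delay, cascades of first-order integrators are the only causal smoothing densities that never increase the number of sign changes of a signal (Schoenberg 1951; Lindeberg and Fagerström 1996). Movshon (1975) measured velocity tuning by peak responses, as we do. Wörgötter et al. (1990) compared tuning across stimulus types experimentally. Wörgötter and Holt (1991) modelled direction and speed tuning using Gabor profiles and temporal low-pass filters.

Every density of variance $V$ has maximum at least $1/\sqrt{12V}$. This general bound is applied to weighted chi-square and gamma sums by Bobkov et al. (2020, Lemma 1) and Chasapis et al. (2022, Theorem 6). For positively weighted sums of exponentials, Theorem 3 replaces 12 by the optimal $2\pi$, and it gives the optimal constant for every derivative. Brazitikos et al. (2026) obtained a Gaussian extremal result for the moments of sums of exponentials. We are not aware of an earlier one for the suprema of derivatives of their densities.

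Several of our tools are classical:

- Lemma 7 is the bell-shape property of Pólya frequency functions (Hirschman and Widder 1955).
- Equation (9) is a Stein identity of zero-bias type (Goldstein and Reinert 1997).
- Appending two exponential variables to a sum is a device used by Bock et al. (1987) and Székely and Bakirov (2003).
- Tracking zeros under Gaussian smoothing is standard in scale-space theory (Witkin 1983).
- The exponent $1/8$ arises by the same mechanism as the maximum-norm instability of the Lax–Wendroff scheme (Thomée 1965; Hedstrom 1966). Appendix C.2 follows the method of Brenner et al. (1975), made uniform over unequal time constants.

## 3 The generalized Gaussian derivative model with time-causal smoothing

We write $g_s$ for the centred Gaussian density of variance $s$, and $g=g_1$. We write $e_a(t)=a^{-1}e^{-t/a}\mathbf 1_{t\ge0}$. Both $g_0$ and $e_0$ denote the Dirac mass. The Fourier transform is $\hat F(\omega)=\int F(y)e^{-i\omega y}\,dy$.

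### 3.1 Idealized models for simple cells

Fix an integer $m\ge1$ and parameters $\sigma_1,\sigma_2,\sigma_t,v>0$. The receptive field with temporal kernel $h$ is

$$T_h(x_1,x_2,t)=\sigma_1^m\,g^{(m)}_{\sigma_1^2}(x_1-vt)\;g_{\sigma_2^2}(x_2)\;h(t).$$

The non-causal choice is $h=G:=g_{\sigma_t^2}$. A *cascade* with $K\le\infty$ stages is a kernel

$$h=e_{\mu_1}*e_{\mu_2}*\cdots,\qquad \mu_k>0,\qquad \sum_k\mu_k^2=\sigma_t^2,\qquad \delta:=\sum_k\mu_k<\infty .$$

Its mean delay is $\delta$. The time-causal limit kernel is the cascade with $\mu_k=c^{-k}\sqrt{c^2-1}\,\sigma_t$, where $c>1$.

### 3.2 Stimuli and selectivity measures

A *profile* is a bounded measurable function $f:\mathbb R\to\mathbb R$ that is not almost everywhere constant. It defines a moving stimulus and a peak response,

$$I(x,t)=f(x_1\cos\theta+x_2\sin\theta-ut),\qquad P_h[f](\theta,u)=\sup_{x,t}|(T_h*I)(x,t)|.$$

Put $f_\lambda(y)=f(y/\lambda)$. The selectivity at *optimized size* and at *fixed size* are, respectively,

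$$A_h[f]=\frac{\sup_{\lambda>0}P_h[f_\lambda](\theta,u)}{\sup_{\lambda>0}P_h[f_\lambda](0,v)},\qquad B_h[f]=\frac{P_h[f](\theta,u)}{P_h[f](0,v)}.$$

The quantity computed by Lindeberg (2025) is $A_G[\sin]$. We also use the following stimuli:

- An *edge* of blur $\beta\ge0$ has $f'=g_{\beta^2}$.
- A *Gaussian bar* of width $\beta\ge0$ has $f=g_{\beta^2}$. The case $\beta=0$ is the *thin bar*, which we admit at fixed size only.
- A *rectangular bar* has $f=\mathbf 1_{[-b,b]}$.

### 3.3 Reduction to one dimension

Define

$$s=\sigma_1^2\cos^2\theta+\sigma_2^2\sin^2\theta,\qquad \Delta=v\cos\theta-u,\qquad V=s+\Delta^2\sigma_t^2 .$$

Regard the undifferentiated receptive field as a probability density on space-time. Under it, $x_1\cos\theta+x_2\sin\theta-ut$ is distributed as $\sqrt s\,Z+\Delta\zeta$, where $Z$ is standard normal and $\zeta$ is independent of $Z$ with density $h$. Let $p$ be the density of this variable after centring. Moving the derivatives through the convolution gives

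$$P_h[f](\theta,u)=(\sigma_1|\cos\theta|)^m\,\|f*p^{(m)}\|_\infty . \tag{2}$$

For $h=G$ we have $p=g_V$. For a cascade, $p$ is the density of

$$\sqrt s\,Z+\sum_j a_j(E_j-1),\qquad a_j=|\Delta|\mu_j, \tag{3}$$

reflected if $\Delta<0$. Here the $E_j$ are standard exponential variables, and all variables are independent.

At the preferred velocity we have $\Delta=0$. Hence the denominators of $A_h$ and $B_h$ do not depend on $h$.

## 4 Direction and speed selectivity properties for moving edges and bars

### 4.1 Closed forms for the Gaussian temporal kernel

**Theorem 1.** *For every profile $f$,*

$$A_G[f]=A_0:=\left(\frac{\sigma_1|\cos\theta|}{\sqrt V}\right)^m .$$

*At fixed size,*

$$B_G[f]=|\cos\theta|^m\left(\frac{\sigma_1^2+\beta^2}{V+\beta^2}\right)^{n/2}, \tag{4}$$

*where $n=m$ for an edge and $n=m+1$ for a Gaussian bar. For a rectangular bar, the function inside the norm in (2) is $g_V^{(m-1)}(y+b)-g_V^{(m-1)}(y-b)$.*

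With $\sigma_2=\kappa\sigma_1$, $\sigma_1=v\sigma_t$ and $u=rv$, the expression for $A_0$ becomes (1). Thus (1) holds without error for bars, provided that their width is optimized as the frequency was.

### 4.2 Lower bounds for time-causal kernels

**Theorem 2.** *Let $h$ be any cascade and $m\ge1$. The following hold at every $(\theta,u)$.*

*(a) $B_h[f]\ge B_G[f]$ for every sine wave, edge and Gaussian bar, including the step edge and the thin bar.*

*(b) $A_h[f]\ge A_0$ for sine waves, edges and Gaussian bars of positive width. The same holds for rectangular bars if $m$ is odd.*

*(c) $A_h[f]\ge A_0/2$ for rectangular bars if $m$ is even.*

*The bounds in (a) and (b) are optimal. They are approached by cascades of $K$ equal stages as $K\to\infty$.*

This follows from a comparison of the individual extrema of $p^{(k)}$ with those of the Gaussian.

**Theorem 3.** *Let $s>0$ and $a_j\ge0$ with $\sum a_j<\infty$. Let $p$ be the density of the variable in (3), and let $V=s+\sum a_j^2$. Then*

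$$\|p^{(k)}\|_\infty\ge\|g_V^{(k)}\|_\infty\qquad\text{for every } k\ge0. \tag{5}$$

*For even $k$, moreover,*

$$\sup p^{(k)}\ge\sup g_V^{(k)}\qquad\text{and}\qquad\inf p^{(k)}\le\inf g_V^{(k)}. \tag{6}$$

*If the sum is finite, then $p^{(k)}$ has exactly $k+1$ critical points. For $i\le k/2+1$, its $i$-th critical value from the left has the same sign as the $i$-th critical value of $g_V^{(k)}$, and at least the same modulus.*

Gaussian smoothing does not increase the supremum norm. Hence (5) also holds for $s=0$ whenever $p^{(k)}$ is a bounded function. In particular, a positively weighted sum of exponentials satisfies $\|p\|_\infty\ge1/\sqrt{2\pi V}$.

### 4.3 A bar for which a time-causal cell is more selective

Theorem 2(a) does not extend to rectangular bars.

**Proposition 4.** *Let $m=2$, and fix $(\theta,u)$ with $\cos\theta\ne0$ and $\Delta\ne0$. For the rectangular bar $f$ of width $3\sqrt V$, some finite cascade satisfies $B_h[f]<B_G[f]$ at $(\theta,u)$.*

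In this example the cascade passes every frequency component at least as strongly as the Gaussian does, yet the peak is lower. Theorem 2 therefore cannot be deduced from the amplitude spectrum alone.

## 5 Direction and speed selectivity properties for general stimuli and for complex cells

When the size is optimized, no pattern allows more than a bounded improvement.

**Theorem 5.** *For every cascade $h$, profile $f$, order $m\ge1$ and velocity $(\theta,u)$,*

$$A_h[f]\ge A_0/6 .$$

For fixed sizes, define a signed kernel $\rho$ and two numbers by

$$\hat\rho(\omega)=e^{-\sigma_t^2\omega^2/2}\prod_k(1+i\mu_k\omega),\qquad C(h)=\|\rho\|_1,\qquad S(h)=\frac{\sum\mu_k^3}{(\sum\mu_k^4)^{3/4}} .$$

Thus $G=h*\rho$.

The complex cells of Lindeberg (2025) have outputs of the form

$$\mathcal Q_h=\bigl(w*(L_m^2+C_\varphi L_{m+1}^2)\bigr)^{1/2}.$$

Here $L_m$ and $L_{m+1}$ are the outputs of simple cells with temporal kernel $h$, the function $w$ is a spatial Gaussian window, and $C_\varphi>0$.

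**Theorem 6.** *Let $h$ be a cascade with $K\le\infty$ stages.*

*(a) At every $(\theta,u)$ with $\cos\theta\ne0$ and $\Delta\ne0$, and for every $m\ge1$,*

$$\inf_f\frac{B_h[f]}{B_G[f]}=\frac1{C(h)},$$

*where the infimum is over all profiles.*

*(b) There is an absolute constant $c_0>0$ such that*

$$c_0\sqrt{S(h)}\le C(h)\le1.88\sqrt{S(h)} .$$

*Moreover $S(h)\le\sqrt{\delta/\sigma_t}\le K^{1/4}$, with equality for $K$ equal stages.*

*(c) For every bounded video input, $\sup_{x,t}\mathcal Q_h\ge\sup_{x,t}\mathcal Q_G/C(h)$. The same inequality holds for the peak outputs of simple cells.*

Arbitrarily large improvements are therefore possible. An improvement by a large factor $\Lambda$ requires on the order of $\Lambda^8$ stages and a delay on the order of $\Lambda^4\sigma_t$, and these suffice. The proof obtains such ratios at high frequencies, where both responses are very small.

For the limit kernel, $S=(c^4-1)^{3/4}/(c^3-1)$. For $c=2$ this is below $1.09$, so $C(h)<2$.

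## 6 Relations to direction and speed selectivity measurements of biological neurons

Lindeberg (2025) assigns derivative orders to recorded neurons from the shapes of their speed curves and from the size of the lobe in the opposite direction. Under the coupling $\sigma_1=v\sigma_t$, that lobe is $A_0=5^{-m/2}$ at $u=v$. Within the linear model and under this coupling, our results have three consequences.

**Thin bars shift the apparent order by one.** By (4), a Gaussian cell of order $m$ probed with a thin bar has speed curve $(r^2-2r+2)^{-(m+1)/2}$ and opposite lobe $5^{-(m+1)/2}$. These are the sine-wave values for order $m+1$. A step edge reproduces (1) exactly and needs no size optimization, which makes it a convenient experimental probe.

**The Gaussian formula bounds the order of a time-causal cell from below.** If a cascade cell has opposite lobe $\ell$ for a step edge, then Theorem 2 gives

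$$m\ge\frac{2\log(1/\ell)}{\log5},$$

whatever its time constants are.

**The true order can exceed this bound by more than one.** Consider $m=4$ and the limit kernel with $c=2$, probed with sine waves. The frequency $2/\sigma_1$ is optimal in the preferred direction. Using it in the opposite direction gives a lobe of at least

$$\prod_{k\ge1}(1+48\cdot4^{-k})^{-1/2}\ge\left(13\cdot4\cdot\tfrac74\cdot\tfrac{19}{16}\,e^{1/16}\right)^{-1/2}>5^{-3/2}.$$

By this measure, the fourth-order causal cell is less direction selective than a third-order Gaussian cell.

## 7 Summary and discussion

The curves of Lindeberg (2025) were derived for one stimulus and one temporal kernel. With that kernel they are exact for all size-optimized profiles. For edges and Gaussian bars, the Gaussian kernel also gives the exact limit of what time-causal cascades of the same variance can achieve.

Other stimuli can exploit the phase dispersion of a cascade. The gain is bounded when the size of the stimulus is optimized. When the size is fixed, the largest gain grows like the fourth root of the delay.

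### 7.1 Directions for future work

We have not determined whether the factor $1/2$ in Theorem 2(c) can be replaced by 1. For even $m$, the optimal Gaussian response involves the two central extrema of $g_V^{(m-1)}$, and Theorem 3 controls only the left one. We also do not claim that the constants 6 and 1.88 are optimal. For complex cells, an analogue of Theorem 2 for edges and bars remains open.

## Appendix

*Remark.* Reflecting $p$ in (2) is equivalent to reflecting $f$. All our stimulus classes are closed under reflection, up to signs and additive constants. We therefore assume $\Delta\ge0$.

We also use the following continuity property. If $Y_n\to Y$ in distribution and $s>0$, then

$$\mathbb E\,g_s^{(k)}(\cdot-Y_n)\to\mathbb E\,g_s^{(k)}(\cdot-Y)\quad\text{in }L^1\text{ and in }L^\infty. \tag{7}$$

To see this, take an almost surely convergent coupling. Translation of $g_s^{(k)}$ is continuous in both norms, so dominated convergence applies.

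## A Analysis of the extrema of the smoothed densities

Call a density *admissible* if it is a translate of $g_s*e_{a_1}*\cdots*e_{a_n}$, with $s>0$, $a_j\ge0$ and $n<\infty$. Such densities are real-analytic Schwartz functions. For every Schwartz function $F$ and every $a\ge0$,

$$F*e_a+a\,F'*e_a=F. \tag{8}$$

### A.1 Zeros of the derivatives

**Lemma 7.** *If $q$ is admissible, then $q^{(j)}$ has exactly $j$ real zeros, all simple. For $j\ge1$, we have $q^{(j-1)}q^{(j+1)}<0$ at each of them.*

*Proof.* Count zeros with multiplicity. Let $\eta=F*e_a$ with $a>0$. By (8),

$$(e^{y/a}\eta)'=a^{-1}e^{y/a}F,$$

and $e^{y/a}\eta\to0$ as $y\to-\infty$. By Rolle's theorem, $F$ has at least as many zeros as $\eta$. Since $g_s^{(j)}$ has $j$ zeros, $q^{(j)}$ has at most $j$.

Now use induction on $j$, starting from $q>0$. The $j-1$ zeros of $q^{(j-1)}$ cut the line into $j$ open intervals. In each of them, $|q^{(j-1)}|$ attains a positive maximum. These points are $j$ distinct zeros of $q^{(j)}$, so they are all its zeros and are simple. The sign condition holds because each is a non-degenerate maximum of $|q^{(j-1)}|$. ∎

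### A.2 A curvature inequality to the left of the mean

**Lemma 8.** *Let $p$ be admissible, with mean zero and variance $V$. Let $m\ge1$, and suppose that $p^{(m)}(z)=0$.*

*(i) If $z>0$, then $p^{(m+2)}(z)/p^{(m+1)}(z)<0$.*

*(ii) If $z\le0$, then $V\,|p^{(m+1)}(z)|\ge m\,|p^{(m-1)}(z)|$.*

*Proof.* By Lemma 7, $p^{(m+1)}(z)\ne0$. Define the continuous function

$$D(a)=-\frac{(p^{(m+2)}*e_a)(z)}{p^{(m+1)}(z)},\qquad a\ge0.$$

By (8),

$$1+aD(a)=\frac{(p^{(m+1)}*e_a)(z)}{p^{(m+1)}(z)} .$$

*Step 1: the sign pattern of $D$.* Suppose that $D(a)=D(a')=0$ with $a\ne a'$. The density $q=p*e_a*e_{a'}$ is admissible. By (8),

$$q^{(m+2)}(z)+a'q^{(m+3)}(z)=0,\qquad q^{(m+2)}(z)+a\,q^{(m+3)}(z)=0 .$$

Then $z$ is a multiple zero of $q^{(m+2)}$, contrary to Lemma 7. So $D$ has at most one zero.

Since $|p^{(m+1)}*e_a|\le\|p^{(m+1)}\|_1/a$, we have $1+aD(a)\to0$ as $a\to\infty$. Thus $D(a)<0$ for large $a$. It follows that $\{D>0\}=[0,a_*)$ for some $a_*\ge0$, where $a_*=0$ if the set is empty. In particular,

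$$aD(a)\le a_*D(a)\qquad\text{for all }a\ge0 .$$

*Step 2: two identities.* Put $a_0=0$, $w_0=s$ and $w_j=a_j^2$ for $1\le j\le n$. Then $\sum_{j=0}^nw_j=V$. Differentiating

$$\hat p(\omega)=e^{-s\omega^2/2}\prod_{j=1}^n\frac{e^{ia_j\omega}}{1+ia_j\omega}$$

gives $\hat p\,'=-\omega\hat p\sum_{j=0}^n w_j/(1+ia_j\omega)$. Equivalently,

$$y\,p(y)=-\sum_{j=0}^n w_j\,(p'*e_{a_j})(y). \tag{9}$$

Differentiate (9) $m+1$ times and set $y=z$. The left side becomes $z\,p^{(m+1)}(z)$, so

$$z=\sum_{j=0}^n w_jD(a_j). \tag{10}$$

Differentiate (9) $m$ times and set $y=z$. The left side becomes $m\,p^{(m-1)}(z)$. With the sign condition in Lemma 7, this gives

$$m\,\frac{|p^{(m-1)}(z)|}{|p^{(m+1)}(z)|}=V+\sum_{j=0}^n w_ja_jD(a_j). \tag{11}$$

*Step 3: conclusion.* If $z>0$, then some $D(a_j)$ is positive by (10). Step 1 then gives $D(0)>0$, which is (i).

By Step 1 and (10), the right side of (11) is at most $V+a_*z$. For $z\le0$ this is at most $V$, which gives (ii). ∎

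### A.3 Proof of Theorem 3

First let the sum be finite, and put $m=k+1$. For $\tau\ge0$, the density $p_\tau=p*g_\tau$ is admissible and centred. It has variance $V_\tau=V+\tau$ and satisfies $\partial_\tau p_\tau=\frac12p_\tau''$.

By Lemma 7 and the implicit function theorem, the zeros $z_1(\tau)<\dots<z_m(\tau)$ of $p_\tau^{(m)}$ are smooth in $\tau$, with

$$z_i'(\tau)=-\frac{p_\tau^{(m+2)}(z_i)}{2\,p_\tau^{(m+1)}(z_i)} . \tag{12}$$

*Step 1: coarse scales.* Let $Y=\sum a_j(E_j-1)$, and let $Y'$ be a centred Gaussian variable with the same variance. Then

$$p_\tau^{(l)}-g_{V_\tau}^{(l)}=\mathbb E\,g_{s+\tau}^{(l)}(\cdot-Y)-\mathbb E\,g_{s+\tau}^{(l)}(\cdot-Y').$$

Expand both terms by Taylor's formula. The terms of order at most two cancel. The difference is therefore bounded by a constant times $\|g_{s+\tau}^{(l+3)}\|_\infty=O(\tau^{-(l+4)/2})$.

Consequently, the rescaled density $q_\tau(y)=\sqrt{V_\tau}\,p_\tau(\sqrt{V_\tau}\,y)$ satisfies

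$$\|q_\tau^{(l)}-g^{(l)}\|_\infty=O(\tau^{-3/2})\qquad\text{for each fixed }l. \tag{13}$$

Let $\xi_1<\dots<\xi_m$ be the zeros of $g^{(m)}$. They are simple and symmetric about 0. By (13), $q_\tau^{(m)}$ changes sign within distance $O(\tau^{-3/2})$ of each $\xi_i$. By Lemma 7 it has no further zeros. Thus

$$z_i(\tau)=\xi_i\sqrt{V_\tau}+O(1/\tau). \tag{14}$$

*Step 2: the first half of the zeros never pass the mean.* Fix $i\le(m+1)/2$, so that $\xi_i\le0$. By (14), $\limsup_{\tau\to\infty}z_i(\tau)\le0$.

By (12) and Lemma 8(i), $z_i'>0$ whenever $z_i>0$. If $z_i$ were ever positive, it would keep increasing from then on, which is a contradiction. Hence $z_i(\tau)\le0$ for all $\tau\ge0$.

*Step 3: monotonicity.* Put $H(\tau)=|p_\tau^{(m-1)}(z_i(\tau))|$, which is positive by Lemma 7. Since $p_\tau^{(m)}(z_i)=0$, the heat equation, the sign condition and Lemma 8(ii) give

$$H'(\tau)=-\tfrac12\,|p_\tau^{(m+1)}(z_i)|\le-\frac{m}{2V_\tau}\,H(\tau).$$

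So $V_\tau^{m/2}H(\tau)$ is non-increasing. By (13) and (14), it tends to $|g^{(m-1)}(\xi_i)|$. Therefore

$$|p^{(m-1)}(z_i(0))|\ge V^{-m/2}|g^{(m-1)}(\xi_i)|=|g_V^{(m-1)}(\sqrt V\xi_i)| .$$

The signs agree because $p_\tau^{(m-1)}(z_i(\tau))$ never vanishes. This proves the last assertion of the theorem.

*Step 4: the global inequalities.* Since $|g_V^{(k)}|$ is even, it attains its maximum at a non-positive critical point. This gives (5).

For even $k$, the function $g_V^{(k)}$ is itself even, and the same argument gives (6). For $k=0$, both infima are zero.

Finally, (5) and (6) pass to infinite sums by truncation and (7). ∎

## B Analysis for moving edges and bars

### B.1 Proof of Theorem 1

For a profile $f$ and $\psi\in L^1$, put

$$N(\psi)=\sup_{\lambda>0}\|f_\lambda*\psi\|_\infty .$$

This is a seminorm. It is invariant under the dilations $\psi\mapsto\ell^{-1}\psi(\cdot/\ell)$, and it satisfies

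$$N(\psi)\le\|f\|_\infty\|\psi\|_1,\qquad N(\psi*\nu)\le N(\psi)\|\nu\|_1. \tag{15}$$

We have $f*g_s^{(m)}\not\equiv0$ for every $s>0$. Otherwise $f*g_s$ would be a bounded polynomial, and $f$ would be constant. In particular, $N(g^{(m)})>0$.

Dilation invariance gives $N(g_V^{(m)})=V^{-m/2}N(g^{(m)})$. With (2), this proves $A_G[f]=A_0$.

For an edge, $f*g_V^{(m)}=g_{V+\beta^2}^{(m-1)}$. For a Gaussian bar, $f*g_V^{(m)}=g_{V+\beta^2}^{(m)}$. Since $\|g_s^{(k)}\|_\infty=s^{-(k+1)/2}\|g^{(k)}\|_\infty$, we obtain (4). The formula for rectangular bars follows by integration. ∎

### B.2 Proof of Theorem 2

For sine waves, use

$$|\hat p(\omega)|=e^{-s\omega^2/2}\prod_j(1+a_j^2\omega^2)^{-1/2}\ge e^{-V\omega^2/2}.$$

For edges and Gaussian bars, $f*p^{(m)}$ is the derivative of $p*g_{\beta^2}$ of order $m-1$ or $m$, respectively. Apply (5) with $s+\beta^2$ in place of $s$. This proves (a). Taking suprema over sizes proves (b) for these stimuli.

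For rectangular bars,

$$N(p^{(m)})=\sup_{b,y}\,|p^{(m-1)}(y+b)-p^{(m-1)}(y-b)|=\sup p^{(m-1)}-\inf p^{(m-1)} .$$

For odd $m$, this is at least $N(g_V^{(m)})$ by (6). For even $m$, it is at least $\|p^{(m-1)}\|_\infty$, because $p^{(m-1)}$ vanishes at infinity. By (5), that is at least $\|g_V^{(m-1)}\|_\infty=N(g_V^{(m)})/2$.

Optimality follows from the central limit theorem and (7), with $\mu_k=\sigma_t/\sqrt K$. ∎

### B.3 Proof of Proposition 4

Rescale so that $V=1$ and $b=3/2$. Up to sign, the Gaussian response is

$$F(y)=(b+y)g(b+y)+(b-y)g(b-y)=2g(b)e^{-y^2/2}\,(b\cosh by-y\sinh by).$$

The last bracket equals

$$\sum_{j\ge0}\frac{b^{2j-1}(b^2-2j)}{(2j)!}\,y^{2j}\le b\left(1+\frac{y^2}{8}\right).$$

Hence $F(y)\le F(0)e^{-3y^2/8}$.

At least one of the two terms defining $F$ is positive. So $F\ge-g(1)>-3g(3/2)=-F(0)$, and $\|F\|_\infty=F(0)$. Moreover,

$$F^{(4)}(0)=2(b^5-10b^3+15b)\,g(b)=-\tfrac{117}{16}\,g(b)<0 .$$

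Let $F_a$ be the corresponding response when $g$ is replaced by the density of $\sqrt{1-a^2}\,Z+a(E_1-1)$. With $z=ia\omega$,

$$\hat F_a=\hat F\,\frac{e^{z-z^2/2}}{1+z}=\hat F\left(1-\frac{z^3}3+\frac{z^4}4+\cdots\right).$$

For $a^2\le1/2$, each $a$-derivative of $\hat F_a$ is bounded by a polynomial in $|\omega|$ times $e^{-\omega^2/4}$. Fourier inversion therefore gives, uniformly in $y$,

$$F_a=F-\tfrac{a^3}{3}F'''+\tfrac{a^4}{4}F^{(4)}+O(a^5).$$

Since $F'''(0)=0$, there are constants $c_1,c_2>0$ such that, for $|y|\le1$,

$$F_a(y)\le F(0)+\tfrac{a^4}4F^{(4)}(0)+\bigl(c_2a^3|y|-c_1y^2\bigr)+O(a^5).$$

The bracket is at most $c_2^2a^6/(4c_1)$. So the maximum of $F_a$ on $[-1,1]$ is below $F(0)$ for small $a>0$.

Both $\sup_{|y|\ge1}F$ and $\sup(-F)$ are strictly below $F(0)$. Uniform convergence then gives $\|F_a\|_\infty<\|F\|_\infty$ for all small $a>0$.

Fix such an $a<\Delta\sigma_t$. Take $\mu_1=a/\Delta$, and divide the remaining temporal variance equally among $K-1$ further stages. By the central limit theorem and (7), the response tends uniformly to $F_a$ as $K\to\infty$. Any sufficiently large $K$ gives the required cascade. ∎

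## C Analysis for general stimuli

### C.1 The ratio of the transfer functions

For a summable sequence $a_j\ge0$, put

$$M(\omega)=\prod_j(1+ia_j\omega)\,e^{-ia_j\omega-a_j^2\omega^2/2}=e^{-R(\omega)+i\Phi(\omega)} .$$

With $\phi(y)=y-\log(1+y)$, we have $2R=\sum_j\phi(a_j^2\omega^2)\ge0$. Also,

$$(\log M)'=-i\omega^2\sum_j\frac{a_j^3}{1+ia_j\omega},\qquad(\log M)''=\sum_ja_j^2\left(\frac1{(1+ia_j\omega)^2}-1\right). \tag{16}$$

We use the Carlson–Beurling inequality

$$\|F\|_1^2\le\|\hat F\|_2\,\|\hat F'\|_2 . \tag{17}$$

Indeed, Cauchy–Schwarz gives $\|F\|_1^2\le\frac\pi\ell\int(\ell^2+y^2)|F|^2\,dy$. Optimizing over $\ell$ and applying Plancherel's theorem gives (17).

### C.2 Proof of Theorem 6

*Part (b).* Both $C(h)$ and $S=S(h)$ are invariant under rescaling of time. Take $a_j$ proportional to $\mu_j$, with $\sum a_j^4=1$. Then $a_j\le1$ and $S=\sum a_j^3$. After a translation, $\hat\rho=M$.

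The function $\phi(y)/y^2=\int_0^1t\,(1+ty)^{-1}dt$ is decreasing and at most $1/2$. Hence $\phi(\omega^2)\le2R\le\omega^4/2$, that is,

$$e^{-\omega^4/2}\le|M(\omega)|^2\le(1+\omega^2)e^{-\omega^2}. \tag{18}$$

By (16), $|M'|\le S\omega^2|M|$. Integration gives

$$\|M\|_2^2\le\tfrac32\sqrt\pi,\qquad\|M'\|_2^2\le\tfrac{21}8\sqrt\pi\,S^2 .$$

By (17), $\rho\in L^1$ and

$$C(h)\le(63\pi/16)^{1/4}\sqrt S<1.88\sqrt S .$$

For the lower bound, fix a non-zero function $\chi$ with $\hat\chi\in C_c^\infty((1,2))$. On $[1,2]$, (16) gives

$$|\Phi''|=\sum_j\frac{2a_j^3\omega}{(1+a_j^2\omega^2)^2}\ge\frac{4S}{25}.$$

We use van der Corput's lemma (Stein 1993, Chapter VIII, §1.2). If $\Psi$ is real and smooth with $|\Psi''|\ge\Lambda$ on $[1,2]$, and $\psi\in C_c^\infty((1,2))$, then

$$\left|\int e^{i\Psi}\psi\right|\le8\Lambda^{-1/2}\|\psi'\|_1 .$$

Apply it with $\Psi=\Phi+t\omega$ and $\psi=|M|\hat\chi$. On $[1,2]$ the function $|M|$ is monotone and at most 1, so $\|\psi'\|_1$ is bounded in terms of $\chi$ alone. Thus $\|\rho*\chi\|_\infty\le C_\chi S^{-1/2}$.

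By (18), $|M|^2\ge e^{-8}$ on $[1,2]$. Therefore

$$e^{-8}\|\chi\|_2^2\le\|\rho*\chi\|_2^2\le\|\rho*\chi\|_\infty\|\rho*\chi\|_1\le C_\chi S^{-1/2}\,C(h)\,\|\chi\|_1 .$$

This is the lower bound.

Finally, Hölder's inequality gives

$$\sum\mu_k^3\le\sigma_t\Bigl(\sum\mu_k^4\Bigr)^{1/2},\qquad\sigma_t^6\le\delta^2\sum\mu_k^4,\qquad\delta\le\sqrt K\,\sigma_t .$$

Together these give $S\le\sqrt{\delta/\sigma_t}\le K^{1/4}$. All three are equalities for equal stages.

*Part (a).* We have $g_V=p*\tilde\rho$, where $\tilde\rho$ is a translate of $\Delta^{-1}\rho(\cdot/\Delta)$. Hence, with $F=f*p^{(m)}$,

$$\frac{B_G[f]}{B_h[f]}=\frac{\|F*\tilde\rho\|_\infty}{\|F\|_\infty}\le\|\tilde\rho\|_1=C(h).$$

Since $\hat p$ has no real zeros, every non-zero real $F$ with $\hat F\in C_c^\infty(\mathbb R\setminus\{0\})$ arises from a real Schwartz profile $f$.

Such functions $F$ are dense in $C_0(\mathbb R)$. Indeed, a finite measure that annihilates them has a Fourier transform vanishing away from the origin, and so everywhere by continuity. Convolution with $\tilde\rho$ has norm $\|\tilde\rho\|_1$ on $C_0(\mathbb R)$. Thus the supremum of the ratio is $C(h)$.

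*Part (c).* From $G=h*\rho$ we obtain

$$T_G(x_1,x_2,t)=\int\rho(\zeta)\,T_h(x_1-v\zeta,x_2,t-\zeta)\,d\zeta .$$

The same identity holds for the simple-cell outputs of every order, which proves the claim for simple cells.

The complex-cell output is a weighted $L^2$ norm of the pair $(L_m,L_{m+1})$. Minkowski's inequality therefore gives

$$\mathcal Q_G(x_1,x_2,t)\le\int|\rho(\zeta)|\,\mathcal Q_h(x_1-v\zeta,x_2,t-\zeta)\,d\zeta\le C(h)\sup\mathcal Q_h .\qquad∎$$

### C.3 Proof of Theorem 5

By (2) and Theorem 1, it suffices to prove $N(g_V^{(m)})\le6N(p^{(m)})$. Both sides scale in the same way, so take $V=1$. Then $\hat g=\hat pM$, with the $a_j$ from (3) and $\sum a_j^2\le1$.

By (16), $|R''|\le2$ and $|\Phi''|\le2$. For all real $t$,

$$0\le R(\omega+t)\le R(\omega)+tR'(\omega)+t^2 .$$

Hence $R'^2\le4R$, and so $|R'|e^{-R}\le\sqrt{2/e}$.

*Step 1: a band-pass correction.* Put $W(\omega)=\omega^me^{-\omega^2/2}\mathbf 1_{\omega>0}$ and $\omega_0=\Gamma(m+1)/\Gamma(m+\frac12)$. Log-convexity of $\Gamma$ gives

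$$\Gamma(x+\tfrac12)\le\sqrt x\,\Gamma(x), \tag{19}$$

so $\omega_0^2\ge m$. Direct integration gives $\|W\|_2^2=\frac12\Gamma(m+\frac12)$ and

$$\frac{\|W'\|_2^2}{\|W\|_2^2}=1+\frac1{4m-2}\le\frac32,\qquad\frac{\|(\omega-\omega_0)W\|_2^2}{\|W\|_2^2}=m+\frac12-\omega_0^2\le\frac12 .$$

The function $U=WMe^{-i\Phi'(\omega_0)\omega}$ satisfies $|U|\le W$ and

$$|U'|^2=e^{-2R}\left[(W'-R'W)^2+(\Phi'-\Phi'(\omega_0))^2W^2\right].$$

Consequently,

$$\|U'\|_2^2\le\left[\left(\sqrt{3/2}+\sqrt{2/e}\right)^2+2\right]\|W\|_2^2\le2.52^2\,\|W\|_2^2 .$$

Define $\nu$ by $\hat\nu=|\omega|^me^{-\omega^2/2}M$. It is twice the real part of a translate of the inverse Fourier transform of $U$. By (17),

$$\|\nu\|_1^2\le5.04\,\Gamma(m+\tfrac12). \tag{20}$$

*Step 2: superposition over sizes.* The function $\psi=p^{(m)}*\nu$ has transform $(i\omega)^m|\omega|^me^{-\omega^2}$. Write $\psi_\ell=\ell^{-1}\psi(\cdot/\ell)$. Then

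$$g^{(m)}=\frac{2^{m/2}}{\Gamma(m/2)}\int_1^\infty(t-1)^{m/2-1}\,t^{-m}\,\psi_{\sqrt{t/2}}\;dt .$$

The integral converges in $L^1$. The identity follows by taking Fourier transforms and using

$$\int_1^\infty(t-1)^{m/2-1}e^{-t\omega^2/2}\,dt=2^{m/2}\,\Gamma(m/2)\,|\omega|^{-m}e^{-\omega^2/2}.$$

We have $\int_1^\infty(t-1)^{m/2-1}t^{-m}dt=\Gamma(m/2)^2/\Gamma(m)$. Dilation invariance and (15) now give

$$N(g^{(m)})\le C_m\,N(p^{(m)}),\qquad C_m=\frac{2^{m/2}\,\Gamma(m/2)}{\Gamma(m)}\,\|\nu\|_1 .$$

Use (20), the duplication formula, and (19) at $x=m$ and at $x=(m+1)/2$. This yields

$$C_m^2\le5.04\cdot2\sqrt\pi\;\frac{\Gamma(\frac m2)}{\Gamma(\frac{m+1}2)}\,\frac{\Gamma(m+\frac12)}{\Gamma(m)}\le5.04\cdot2\sqrt\pi\sqrt{\frac{2(m+1)}m}\le20.16\sqrt\pi<36 .\qquad∎$$

## References

S. G. Bobkov, A. A. Naumov and V. V. Ulyanov (2020). Two-sided inequalities for the density function's maximum of weighted sum of chi-square variables. arXiv:2012.10747.

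M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman (1987). Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics* 15.

S. Brazitikos, C. Tang and T. Tkocz (2026). Moments of sums of exponentials, beyond CHS. arXiv:2602.03058.

P. Brenner, V. Thomée and L. B. Wahlbin (1975). *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Springer.

G. Chasapis, S. Singh and T. Tkocz (2022). Entropies of sums of independent gamma random variables. arXiv:2201.08284.

L. Goldstein and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7.

G. W. Hedstrom (1966). Norms of powers of absolutely convergent Fourier series. *Michigan Mathematical Journal* 13.

I. I. Hirschman and D. V. Widder (1955). *The Convolution Transform*. Princeton University Press.

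T. Lindeberg (2016). Time-causal and time-recursive spatio-temporal receptive fields. *Journal of Mathematical Imaging and Vision* 55.

T. Lindeberg (2021). Normative theory of visual receptive fields. *Heliyon* 7.

T. Lindeberg (2025). Direction and speed selectivity properties for spatio-temporal receptive fields according to the generalized Gaussian derivative model for visual receptive fields. arXiv:2511.08101.

T. Lindeberg and D. Fagerström (1996). Scale-space with causal time direction. *European Conference on Computer Vision*.

J. A. Movshon (1975). The velocity tuning of single units in cat striate cortex. *Journal of Physiology* 249.

I. J. Schoenberg (1951). On Pólya frequency functions I. *Journal d'Analyse Mathématique* 1.

E. M. Stein (1993). *Harmonic Analysis*. Princeton University Press.

G. J. Székely and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126.

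V. Thomée (1965). Stability of difference schemes in the maximum-norm. *Journal of Differential Equations* 1.

A. P. Witkin (1983). Scale-space filtering. *International Joint Conference on Artificial Intelligence*.

F. Wörgötter, O. Gründel and U. T. Eysel (1990). Quantification and comparison of cell properties in cat's striate cortex determined by different types of stimuli. *European Journal of Neuroscience* 2.

F. Wörgötter and G. Holt (1991). Spatiotemporal mechanisms in receptive fields of visual cortical simple cells: a model. *Journal of Neurophysiology* 65.
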